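# The Threshold for Malign Overfitting: Exactly When Interpolation Precludes Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness and fairness both ask a classifier to ignore features whose relation to the label changes between environments. Wald, Yona, Shalit and Carmon showed that this can conflict with fitting the training data. On certain Gaussian mixtures, every linear learning rule that attains a prescribed positive margin relies on a spurious feature. Their condition is sufficient but not necessary, it does not cover zero training error as such, and their instances have dimension at least quadratic in the sample size.

We determine when the conflict occurs. We give a closed-form critical margin and prove that such instances exist if and only if the prescribed margin exceeds it. A dimension linear in the sample size suffices. If the spurious correlation has the same sign in both environments, no margin assumption is needed, and even a small constant training error is incompatible with robustness. In the proportional limit we also compute the best robust error attainable by an interpolating rule, and the exact overparameterization ratio at which it reaches chance level.

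## 1 Introduction

A diagnostic model trained in two hospitals should keep working in a third, even if scanner artifacts there relate differently to the disease [17]. A lending model should treat qualified applicants from different groups alike [7]. Both requirements are commonly expressed as *invariance* across environments [1]. In overparameterized models invariance is hard to obtain, and maximum-margin classifiers are known to exploit spurious features [12, 13].

Wald et al. [16] proved that the difficulty goes beyond any particular algorithm. They constructed two-environment problems on which a robust linear classifier can be learned, although every rule that separates the data with normalized margin $\gamma>0$ has robust error at least $1/2$. In closely related models, however, suitably weighted interpolators are robust [3, 8]. These results do not locate the boundary between the two behaviors. They also leave open whether zero training error alone is harmful, because the instances of [16] depend on $\gamma$ and degenerate as $\gamma\to0$.

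In this paper we settle both questions for the model of [16]. The main tool is an approximate identity that holds for every learning rule and at all signal strengths. It expresses the test performance of a learned linear classifier, in any environment, through its two average training margins. Interpolation forces these averages to be nonnegative, whereas invariance forces them into a specific ratio. Comparing the two requirements gives the exact threshold.

**Paper organization.** Section 2 states the main result. Section 3 presents the identity and the impossibility result, and Section 4 gives the matching learning rules. Section 5 computes the optimal robust error of interpolating rules in the proportional limit. Section 6 discusses related work and nonlinear classifiers. Complete proofs are in the appendices.

## 2 Statement of Main Result

### 2.1 Preliminaries

**Data model.** We use the Linear Two Environment Problem of [16], rescaled to unit noise variance. The core direction $\mu_c\in\mathbb R^d$ is uniform on the sphere of radius $r_c>0$. The spurious direction $\mu_s$ is uniform on the sphere of radius $r_s>0$ in $\mu_c^\perp$. In environment $\theta\in[-1,1]$,
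$$y\sim\mathrm{Unif}\{\pm1\},\qquad x\mid y\sim\mathcal N\big(y(\mu_c+\theta\mu_s),I_d\big).$$
For $e\in\{1,2\}$ we observe a sample $S_e$ of size $N_e\ge2$ from environment $\theta_e$. We write $N=N_1+N_2$ and assume $d\ge5$ and $\theta_1\ne\theta_2$. After relabeling the environments and flipping $\mu_s$ if needed,
$$\theta_1\ge|\theta_2|,\qquad \Delta:=\theta_1-\theta_2>0.$$

A *learning rule* is a measurable, possibly randomized map from $(S_1,S_2)$ to a unit vector $w$. It may depend on all scalar parameters of the problem. Probabilities are over $\mu_c,\mu_s$, the sample and the rule's randomness.

**Robust performance metric.** Let $Q$ be the standard Gaussian tail function. The *robust error* of $w$ is its worst test error over all environments:
$$\mathrm{err}(w)=\max_{|\theta|\le1}Q(\langle w,\mu_c+\theta\mu_s\rangle)=Q\big(\langle w,\mu_c\rangle-|\langle w,\mu_s\rangle|\big).$$

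**Normalized margin.** Put $z_i=y_ix_i$. The *margin* of $w$ is $\mathrm{mar}(w)=\min_i\langle w,z_i\rangle/\sqrt d$. Every classifier with zero training error has $\mathrm{mar}(w)\ge0$.

### 2.2 Main Result

Define the *critical margin*
$$\gamma^\star=\frac{\min\{-\theta_2/N_1,\ \theta_1/N_2\}}{\sqrt{\theta_2^2/N_1+\theta_1^2/N_2}}.$$
It is negative exactly when $\theta_2>0$, that is, when the spurious correlation has the same sign in both training environments.

**Theorem 1.** *Let $0\le\gamma<1/\sqrt N$ and $\epsilon,\delta\in(0,1/2)$.*

*Suppose $\gamma>\gamma^\star$. There are $a,b>0$ and $C>1$, depending only on $(\theta_1,\theta_2,N_1/N,\gamma\sqrt N,\epsilon,\delta)$, with the following property. For every $d\ge CN$, with $r_c^2=ad/N$ and $r_s^2=bd/N$, each of claims 1–3 holds with probability at least $1-\delta$.*

1. ***A robust classifier can be learned.*** *Algorithm 1, which uses no problem parameters, has robust error below $\epsilon$.*

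2. ***The data can be interpolated, even invariantly.*** *Some classifier orthogonal to $\mu_s$ has robust error below $\epsilon$ and margin above $\max\{\gamma,(1-\epsilon)/\sqrt N\}$. In particular, the maximum-margin rule exceeds this margin. If $d\ge CN\log N$, so does the normalized mean of the $z_i$.*

3. ***No learning rule does both.*** *Let $w$ be the output of any given rule.*
   - *(a) If $\mathrm{mar}(w)\ge\gamma$, then $|\langle w,\mu_c\rangle|\le\epsilon|\langle w,\mu_s\rangle|$, and hence $\mathrm{err}(w)\ge1/2$.*
   - *(b) If $\mathrm{mar}(w)\ge\gamma>0$, then $\mathrm{err}(w)\ge1-\epsilon$.*
   - *(c) If $\theta_2>0$ and the training error of $w$ is at most $N/(Cd)$, then $\mathrm{err}(w)\ge1/2-\epsilon$.*

*Suppose instead that $\gamma\le\gamma^\star$. There is $\epsilon_0>0$, depending only on $(\theta_1,\theta_2,N_1,N_2,\epsilon,\delta)$, such that the following holds for all $r_c,r_s>0$ and $d>N$.*

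4. ***The conflict disappears.*** *If some rule has robust error at most $\epsilon_0$ with probability at least $1/2$, then an explicit rule has margin above $\gamma$ and robust error below $\epsilon$ with probability at least $1-\delta$.*

Thus instances satisfying claims 1–3 exist for every target error if and only if $\gamma>\gamma^\star$. The table compares this with Theorem 1 of [16].

| | Wald et al. [16] | Theorem 1 |
|---|---|---|
| Environments | $\theta_1=1$, $\theta_2>-N_1\gamma/\sqrt{288N_2}$ | any $\theta_1\ne\theta_2$ with $\gamma>\gamma^\star$ |
| Converse | none | all $\gamma\le\gamma^\star$ |
| Margin | $0<\gamma\le1/(4\sqrt N)$ | $0\le\gamma<1/\sqrt N$ |
| Robust error for $\gamma>0$ | at least $1/2$ | at least $1-\epsilon$ |
| Training mistakes allowed | none | a constant fraction, if $\theta_2>0$ and $d=O(N)$ |
| Dimension of the instance | $\Omega(N^2)$ | $O(N)$ at fixed $N_1/N$ and $\gamma\sqrt N$ |

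The range in [16] lies strictly inside ours. Indeed, $\gamma^\star\le0$ when $\theta_2\ge0$, and for $\theta_2<0$ their condition gives $\gamma^\star\le|\theta_2|\sqrt{N_2}/N_1<\gamma/\sqrt{288}$. (Their positive result also needs $\theta_1\neq\theta_2$.) When $\theta_2>0$ we may take $\gamma=0$. A single instance then defeats every rule with zero 0–1 training loss, which is the form of result that [16] describes as ideal.

Claim 3 is Proposition 2. Claims 1 and 4 follow from Propositions 3 and 4, and claim 2 is Proposition 5 in Appendix C. Appendix E combines them.

## 3 Above the Threshold, Interpolating Rules Cannot Be Invariant

Let $\bar z_e$ be the mean of the $z_i$ in $S_e$, and let
$$u(w)=\big(\langle w,\bar z_1\rangle,\langle w,\bar z_2\rangle\big)^\top$$
collect the two average training margins. Set
$$\psi=\frac dN,\quad \pi_e=\frac{N_e}N,\quad a=\frac{r_c^2}{\psi},\quad b=\frac{r_s^2}{\psi},\quad \boldsymbol\theta=(\theta_1,\theta_2)^\top,\quad D=\mathrm{diag}(1/\pi_1,1/\pi_2),$$
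$$K=D+a\mathbf 1\mathbf 1^\top+b\boldsymbol\theta\boldsymbol\theta^\top,\qquad \lambda_c=aK^{-1}\mathbf 1,\qquad\lambda_s=bK^{-1}\boldsymbol\theta .$$
The weights $p=(-\theta_2,\theta_1)^\top/\Delta$ satisfy $\mathbf 1^\top p=1$ and $\boldsymbol\theta^\top p=0$, so they cancel the spurious feature. Put $\nu=p^\top Dp$. Cauchy–Schwarz gives $\nu\ge1$, and
$$\sqrt N\gamma^\star=\min_e(p_e/\pi_e)/\sqrt\nu.\tag{1}$$

**Proposition 1 (training margins determine test performance).** *For every $\delta\in(0,1)$ there is $L$, depending only on $\delta$, such that for all problem parameters and every rule, with probability at least $1-\delta$,*
$$\big|\langle w,\mu_j\rangle-\lambda_j^\top u(w)\big|\le \frac{L\rho_j}{\sqrt N}\qquad\text{for }j\in\{c,s\},$$
*where $\rho_c^2=\min\{a,\nu\}$ and $\rho_s^2=\min\{b,1/(\pi_1\pi_2\Delta^2)\}$.*

**Proposition 2.** *Suppose $\gamma>\gamma^\star$. For every sufficiently small $b$, with $a=b^2$, there is $C$ such that claim 3 of Theorem 1 holds for all $d\ge CN$.*

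*Proof sketch (full proofs in Appendix B).* Wald et al. use rotational symmetry to discard the part of $w$ outside the span of the data. Since $(\bar z_1,\bar z_2)$ is a sufficient statistic, the same idea discards everything outside a two-dimensional span. What remains requires concentration of only a $4\times4$ Gram matrix, and this gives Proposition 1.

For small $b$, the vector $m=u(w)/\sqrt\psi$ essentially lies in the ellipse $\sum_e\pi_em_e^2\le1$, and $\langle w,\mu_s\rangle$ is essentially proportional to $\sum_e\pi_e\theta_em_e$. The margin constraint places $m$ in the quadrant $m\ge\gamma\sqrt N\,\mathbf 1$. By (1), the line $\sum_e\pi_e\theta_em_e=0$ has no nonzero point in both sets exactly when $\gamma>\gamma^\star$. At $\gamma=0$ a rule can also make $m$ vanishingly small. We handle that case with an anti-concentration bound for $\langle w,\mu_s\rangle$. ∎

**Implication for invariance-inducing algorithms.** When $\theta_2>0$, the weight $p_1$ is negative. Removing the spurious feature then requires extrapolating beyond the two environments, and on our instances this makes the average training margin in $S_1$ negative. By claim 3(c), any procedure that drives training error close to zero fails, whatever penalty it uses.

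## 4 Invariant Estimators With and Without Interpolation

Our first rule is a simplified version of the two-stage method of [16].

> **Algorithm 1 (two-stage invariant estimator).**
> 1. Split each $S_e$ into parts of sizes $\lfloor N_e/2\rfloor$ and $\lceil N_e/2\rceil$. Let $\bar z_e'$ and $\bar z_e''$ be the means of the $z_i$ in the two parts.
> 2. Find $v_1,v_2$ with $v_1+v_2=1$ such that $\tilde w=v_1\bar z_1'+v_2\bar z_2'$ satisfies $\langle\tilde w,\bar z_1''-\bar z_2''\rangle=0$.
> 3. Return $\tilde w/\|\tilde w\|$.

**Proposition 3.** *For all $a,b>0$ there is $C$ such that claim 1 of Theorem 1 holds for all $d\ge CN$.*

The converse needs a rule that works at all signal strengths. Let $w^\circ$ be the normalized projection of $p_1\bar z_1+p_2\bar z_2$ onto the orthogonal complement of $\sum_e\lambda_{s,e}\bar z_e$. Its performance is governed by
$$R=\frac{r_c^2}{\sqrt{r_c^2+\psi\nu}}=\frac{a\sqrt\psi}{\sqrt{a+\nu}}.$$

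**Proposition 4.** *There is $C_0$, depending only on $(\theta_1,\theta_2,N_1,N_2,\delta)$, such that for all $r_c,r_s,d$, with probability at least $1-\delta$:*

- *(a) the output $w$ of any given rule has $\mathrm{err}(w)\ge Q(C_0(R+1))$;*
- *(b) $\mathrm{err}(w^\circ)\le Q(R/C_0-C_0)$;*
- *(c) if $\theta_2\le0$, then $\mathrm{mar}(w^\circ)\ge\gamma^\star+(R/C_0-C_0)/\sqrt d$.*

*Proof sketch (full proofs in Appendix D).* The weights found by Algorithm 1 approach $p$, which gives Proposition 3. For $w^\circ$, the vector $u(w^\circ)$ is an exact multiple of $Kp$, so $\lambda_s^\top u(w^\circ)=0$. If $\theta_2\le0$ and $R$ is large, both entries of $u(w^\circ)$ exceed $\gamma^\star\sqrt d$ by a constant multiple of $R$. This surplus absorbs the fluctuations of the individual examples. ∎

## 5 The Exact Cost of Interpolation

Theorem 1 says when a bad instance exists. We now evaluate each instance in the *proportional limit*. Here $r_c,r_s,\theta_1,\theta_2$ are fixed and $N\to\infty$, with $N_e/N\to\pi_e\in(0,1)$ and $d/N\to\psi\in(0,\infty)$. The symbols $a,b,K,\lambda_c,\lambda_s,R$ denote limiting values. The required margin is $\gamma=\kappa/\sqrt d$ for a fixed $\kappa\ge0$.

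With $G\sim\mathcal N(0,1)$, define $\phi$ on $[0,\infty)$ by $\phi(0)=1$ and
$$\phi\big(\mathbb E(G+\tau)_+\big)=\mathrm{Var}\big(\max\{G,\tau\}\big),\qquad\tau\in\mathbb R.$$
For $u\ge\kappa\mathbf 1$ (vector inequalities are entrywise), let
$$F(u)=u^\top K^{-1}u+\sum_e\pi_e\phi(u_e-\kappa).$$
Finally, define the two-dimensional convex program
$$\mathcal U=\{u\ge\kappa\mathbf 1:F(u)\le\psi\},\qquad V=\max_{u\in\mathcal U}\big(\lambda_c^\top u-|\lambda_s^\top u|\big).$$

**Theorem 2.** *In the proportional limit:*

1. *If $\mathcal U$ is empty, then with probability tending to one no classifier has margin at least $\gamma$. Otherwise, for every sequence of rules and every $\eta>0$,*
$$\mathbb P\big(\mathrm{mar}(w)\ge\gamma\ \text{ and }\ \mathrm{err}(w)\le Q(V)-\eta\big)\to0.$$
2. *Suppose $\min F<\psi$, and that $\psi>1$ or $V>0$. Then a rule that solves one convex program has margin above $\gamma$ with probability tending to one, and its robust error tends to $Q(V)$ in probability.*

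**Corollary 1.** *Let $\psi>1$. The best limiting robust error of a rule with zero training error equals $1/2$ if*
$$\theta_2\ \ge\ \frac{r_c^2}{r_s^2}+\frac{\pi_1(\theta_1-\theta_2)(1+\theta_1)\,r_c^2}{\psi},\tag{2}$$
*and is strictly below $1/2$ otherwise.*

The proofs are in Appendix F. For comparison, $p_1\bar z_1+p_2\bar z_2$ equals $\mu_c$ plus $\mathcal N(0,\nu I/N)$ noise, so its robust error always tends to $Q(R)<1/2$.

As an example, take $(\theta_1,\theta_2)=(1,1/2)$, equal sample sizes, $r_c=10$ and $r_s=20$. Then (2) reads $d/N\ge200$. At $d/N=200$, no interpolating rule beats chance, while $Q(R)\approx1.5\%$.

## 6 Discussion and Additional Related Work

The model, the symmetry argument and the two-stage estimator come from Wald et al. [16], which is the closest earlier work. Behnia et al. [3] and Lai and Muthukumar [8] analyze cost-sensitive interpolators in a model corresponding to $(\theta_1,\theta_2)=(1,-1)$. There $\gamma^\star>0$, which explains why their positive results coexist with the impossibility result. The average margins of $w^\circ$ generalize the inverse-group-size margins used in those works.

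The coefficients in Proposition 1 are the usual posterior-mean coefficients for a Gaussian prior. In linear regression, Cheng et al. [5] and Ghosh and Belkin [6] study the best test error under a constraint on training error.

Appendix F uses a standard technique, Gaussian comparison [14]. Montanari and Zhou [11] use it to bound the achievable distributions of projections of Gaussian data, and rectified Gaussian margins appear in the analysis of Lyu et al. [9]. For a single environment, Chen and El Alaoui [4] describe the range of test errors of the interpolators that *exist*. Theorem 2 concerns those that can be *learned*, and claims 2 and 3 of Theorem 1 show how far apart the two can be. Our convex program is a two-environment analogue of the average-margin program of Montanari et al. [10].

Wald et al. suggest that their result should extend to nonlinear classifiers. If margin means distance to the decision boundary, this extension fails in the proportional limit already at degree two. Appendix G adds a quadratic term that fits the sample with any fixed $\kappa$, while changing the gradient and the robust error by $o(1)$. The construction follows the idea of pairing a simple predictor with a spiky interpolating component [2].

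Our results are limited to isotropic Gaussian noise and two environments, and we have not optimized the constant $C$. The rules in claim 4 and Theorem 2 use the scalar parameters of the problem, as the lower bounds permit. Theorem 2 does not assert attainability when $\min F=\psi$, or when $\psi\le1$ and $V\le0$. In the latter case its lower bound is already at least $1/2$.

## A Setting and Helper Lemmas

Throughout, $L\ge1$ depends only on $\delta$ and may grow from line to line. Each proof uses a bounded number of events. We allot each a fixed fraction of $\delta$, which only changes $L$. In Propositions 2, 3 and 5, "small" and "large" depend only on the six quantities listed in the first half of Theorem 1, and $C$ may also depend on $a$ and $b$.

Let $Z\in\mathbb R^{N\times d}$ have rows $z_i$, and let $e(i)$ be the environment of example $i$. Then $z_i$ is $\mu_c+\theta_{e(i)}\mu_s$ plus standard Gaussian noise, and the labels are independent of $(Z,\mu_c,\mu_s)$.

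We use two standard facts. First, for $n\le k$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ [15, Corollary 5.35].

Second, the deviations $z_i-\bar z_{e(i)}$ are centered Gaussian vectors with covariance at most $I$, independent of $(\bar z_1,\bar z_2)$. So if a unit vector $w$ is a function of $(\bar z_1,\bar z_2)$, then with probability at least $1-\delta$,
$$\max_i|\langle w,z_i\rangle-u_{e(i)}(w)|\le L\sqrt{\log N}.\tag{3}$$

Write $\bar z_e=\mu_c+\theta_e\mu_s+g_e/\sqrt{N_e}$, with $g_1,g_2$ independent standard Gaussian vectors. Define
$$W=\big[\mu_c/r_c,\ \mu_s/r_s,\ g_1/\sqrt d,\ g_2/\sqrt d\big]\in\mathbb R^{d\times4}$$
and the following vectors in $\mathbb R^4$:
$$c_1=(\sqrt a,\theta_1\sqrt b,\pi_1^{-1/2},0),\qquad c_2=(\sqrt a,\theta_2\sqrt b,0,\pi_2^{-1/2}),$$
$$h_c=(\sqrt a,0,0,0),\qquad h_s=(0,\sqrt b,0,0).$$
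Then $\bar z_e=\sqrt\psi\,Wc_e$ and $\mu_j=\sqrt\psi\,Wh_j$. The Gram matrix of $c_1,c_2$ is $K$.

**Lemma 1.** *With probability at least $1-\delta$, $\|W^\top W-I\|\le L/\sqrt d$ and $s_{\min}(W)\ge1/L$.*

*Proof.* Each entry of $W^\top W-I$ has second moment at most $2/d$, so Markov's inequality gives the first bound. It implies the second when $d\ge4L^2$. For each of the finitely many smaller $d\ge5$, the matrix $W^\top W$ is almost surely invertible and its law depends only on $d$. Enlarging $L$ covers these cases. ∎

Let $P$ be the orthogonal projection onto $\mathrm{span}(\bar z_1,\bar z_2)$, and let $\Gamma$ be the Gram matrix of $\bar z_1,\bar z_2$. On the event of Lemma 1,
$$(1-L/\sqrt d)\,\psi K\preceq\Gamma\preceq(1+L/\sqrt d)\,\psi K,\qquad u(w)^\top\Gamma^{-1}u(w)=\|Pw\|^2.\tag{4}$$

**Lemma 2.** *Let $j\in\{c,s\}$. Given the sample, the rule's randomness and $P\mu_j$, the vector $(I-P)\mu_j$ is uniform on a centered sphere in the $(d-2)$-dimensional range of $I-P$.*

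*Proof.* The norms $\|\mu_c+\theta_e\mu_s\|$ are deterministic. The posterior density of $(\mu_c,\mu_s)$ with respect to the prior is therefore proportional to $\exp\big(\sum_eN_e\langle\bar z_e,\mu_c+\theta_e\mu_s\rangle\big)$. This density and the prior are both invariant under all orthogonal maps fixing $\bar z_1$ and $\bar z_2$. Finally, $P\mu_j$ determines $\|(I-P)\mu_j\|$. ∎

## B Proofs of the Negative Results

### B.1 Proof of Proposition 1

Let $E=\mathrm{span}(c_1,c_2)$. Since $\langle c_e,h_c\rangle=a$ and $\langle c_e,h_s\rangle=b\theta_e$, the projection of $h_j$ onto $E$ is $h_j^\parallel=\sum_e\lambda_{j,e}c_e$. Put $h_j^\perp=h_j-h_j^\parallel$.

Comparing $h_c$ with the points $0$ and $p_1c_1+p_2c_2$ of $E$ gives $\|h_c^\perp\|\le\rho_c$. Comparing $h_s$ with $0$ and $(c_1-c_2)/\Delta$ gives $\|h_s^\perp\|\le\rho_s$.

The quantity to be bounded is $\langle w,\xi_j\rangle$, where
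$$\xi_j=\mu_j-\sum_e\lambda_{j,e}\bar z_e=\sqrt\psi\,Wh_j^\perp.$$
Since $h_j^\perp\perp E$, Lemma 1 gives
$$\|P\xi_j\|=\sqrt\psi\sup_{0\ne c\in E}\frac{|c^\top(W^\top W-I)h_j^\perp|}{\|Wc\|}\le\frac{L\rho_j}{\sqrt N},\qquad\|\xi_j\|\le L\sqrt\psi\,\rho_j.$$
Also $(I-P)\xi_j=(I-P)\mu_j$. By Lemma 2 and Chebyshev's inequality,
$$|\langle w,(I-P)\xi_j\rangle|\le L\|\xi_j\|/\sqrt d\le L\rho_j/\sqrt N.$$
Adding the two bounds proves the proposition. ∎

### B.2 The geometry of the threshold

Write $\bar\gamma=\gamma\sqrt N$ and $\langle m,m'\rangle_\pi=m^\top D^{-1}m'$, with associated norm $\|\cdot\|_\pi$.

**Lemma 3.** *If $\gamma\ge0$ and $\gamma>\gamma^\star$, there is $\chi\in(0,1]$, depending only on $(\boldsymbol\theta,\pi_1,\bar\gamma)$, such that*
$$m\ge\bar\gamma\mathbf 1\ \text{ and }\ \|m\|_\pi\le1+\chi\quad\Longrightarrow\quad|\langle\boldsymbol\theta,m\rangle_\pi|\ge\chi\|m\|_\pi.$$

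*Proof.* If $\theta_2>0$, every $m\ge0$ satisfies $\langle\boldsymbol\theta,m\rangle_\pi\ge\theta_2\sqrt{\min_e\pi_e}\,\|m\|_\pi$.

If $\theta_2\le0$, then $\gamma>\gamma^\star\ge0$. Choose $\chi_0>0$ with $(1+\chi_0)\sqrt N\gamma^\star<\bar\gamma$, and consider the compact set $\{m\ge\bar\gamma\mathbf 1:\|m\|_\pi\le1+\chi_0\}$. A point of this set with $\langle\boldsymbol\theta,m\rangle_\pi=0$ would be a positive multiple of $Dp$. Since $\|Dp\|_\pi=\sqrt\nu$, equation (1) would give
$$\min_em_e=\sqrt N\gamma^\star\|m\|_\pi<\bar\gamma,$$
a contradiction. So $|\langle\boldsymbol\theta,m\rangle_\pi|/\|m\|_\pi$ has a positive minimum on the set. ∎

### B.3 Proof of Proposition 2

Take $b\le\chi/4$ and $a=b^2$, and put $m=u(w)/\sqrt\psi$. Since $\|\mathbf 1\|_\pi=1$ and $\|\boldsymbol\theta\|_\pi\le1$, we have $D\preceq K\preceq(1+2b)D$. Hence $0\preceq D^{-1}-K^{-1}\preceq2bD^{-1}$, and Cauchy–Schwarz gives
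$$|\mathbf 1^\top K^{-1}m|\le\|m\|_\pi,\qquad|\boldsymbol\theta^\top K^{-1}m-\langle\boldsymbol\theta,m\rangle_\pi|\le2b\|m\|_\pi.\tag{5}$$
For large $C$, (4) gives
$$\tfrac12\|Pw\|^2\le\|m\|_\pi^2\le(1+2b)(1+L/\sqrt d)\le(1+\chi)^2.\tag{6}$$

**Claim 3(a).** If $\mathrm{mar}(w)\ge\gamma$, then $m\ge\bar\gamma\mathbf 1$. Put $s=|\langle w,\mu_s\rangle|$. Lemma 3, (5) and Proposition 1 give
$$s\ge\tfrac12\chi b\sqrt\psi\,\|m\|_\pi-L\sqrt{b/N},\tag{7}$$
and then
$$|\langle w,\mu_c\rangle|\le b^2\sqrt\psi\,\|m\|_\pi+\frac{Lb}{\sqrt N}\le\frac{2b}\chi s+\frac{Lb}{\chi\sqrt N}.\tag{8}$$
We next show that
$$s\ge L^{-1}\sqrt{b/N}.\tag{9}$$

If $\|Pw\|^2\ge1/2$, then $\|m\|_\pi\ge1/2$ by (6). For large $C$, (7) then gives $s\ge1$, which implies (9).

For the other case, condition as in Lemma 2. Then $\langle w,\mu_s\rangle$ is a constant plus $\|(I-P)w\|\,\|(I-P)\mu_s\|\,\zeta$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{d-2}$. As $d-2\ge3$, the density of $\zeta$ is at most $\sqrt d$. So, with the allotted probability,
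$$s\ge\frac{\|(I-P)w\|\,\|(I-P)\mu_s\|}{L\sqrt d}.$$
Moreover,
$$\|(I-P)\mu_s\|=\sqrt\psi\min_{c\in E}\|W(h_s-c)\|\ge\frac{\sqrt\psi\,\|h_s^\perp\|}{L},\qquad\|h_s^\perp\|^2=b-b^2\boldsymbol\theta^\top K^{-1}\boldsymbol\theta\ge\frac b2.$$
This proves (9) when $\|Pw\|^2<1/2$.

Substituting (9) into (8) gives $|\langle w,\mu_c\rangle|\le(L\sqrt b/\chi)\,s$. Neither $L$ nor $\chi$ depends on $b$, so this is at most $\epsilon s$ for small $b$.

**Claim 3(b).** Here $\|m\|_\pi\ge\bar\gamma>0$, so (7) gives $s\ge2Q^{-1}(\epsilon)$ for large $C$. By 3(a), $\mathrm{err}(w)\ge Q(-s/2)\ge1-\epsilon$.

**Claim 3(c).** Let $\theta_2>0$ and $\lambda=\lambda_s-\lambda_c$. As $b\to0$,
$$\lambda/b=K^{-1}(\boldsymbol\theta-b\mathbf 1)\to(\pi_1\theta_1,\pi_2\theta_2)^\top.$$
So $0\le\lambda_e\le\pi_e$ for small $b$. For large $C$, the singular value bound gives
$$\|Z\|\le\sqrt N(r_c+r_s)+\sqrt d+\sqrt N+L\le5\sqrt d.$$
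Let $\alpha$ be the training error of $w$. Proposition 1 and Cauchy–Schwarz yield
$$\langle w,\mu_c-\mu_s\rangle\le-\lambda^\top u(w)+L\sqrt b\le\frac1N\sum_i(-\langle w,z_i\rangle)_++L\sqrt b\le5\sqrt{\alpha\psi}+L\sqrt b.$$
If $\alpha\psi\le1/C$, the right side is at most $\epsilon$ for small $b$ and large $C$. Then $\mathrm{err}(w)\ge Q(\epsilon)\ge1/2-\epsilon$. ∎

## C The Achievable Margin

**Proposition 5.** *For every sufficiently small $b$, with $a=b^2$, there is $C$ such that claim 2 of Theorem 1 holds for all $d\ge CN$.*

*Proof.* Fix $\beta\in(\max\{\bar\gamma,1-\epsilon\},1)$ and $\tau>0$ with $\tau^2+\beta^2<1$. Use coordinates whose first two axes point along $\mu_c$ and $\mu_s$. The first column of $Z$ is $r_c\mathbf 1+g$ with $g$ standard Gaussian. The last $d-2$ columns form a standard Gaussian matrix $B$, with pseudoinverse $B^+$. Set
$$w=\big(\tau,\ 0,\ B^+(\beta\sqrt\psi\,\mathbf 1-\tau g)\big).$$
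Then $Zw=(\tau r_c+\beta\sqrt\psi)\mathbf 1$. For large $C$,
$$\|w\|^2\le\tau^2+\left(\frac{\beta\sqrt d+\sqrt N+L}{\sqrt{d-2}-\sqrt N-L}\right)^2\le1.$$
Thus $w/\|w\|$ is orthogonal to $\mu_s$ and has margin at least $\beta/\sqrt N$. Its robust error is at most $Q(\tau\sqrt{a\psi})$, which is below $\epsilon$ for large $C$.

The normalized mean of the $z_i$ has $u=\Gamma\pi/\sqrt{\pi^\top\Gamma\pi}$, where $\pi=(\pi_1,\pi_2)^\top$. As $b\to0$ and $d\to\infty$, (4) gives $\Gamma/\psi\to D$, and hence $u/\sqrt\psi\to\mathbf 1$. So $u\ge\beta\sqrt\psi\,\mathbf 1$ for small $b$ and large $C$. By (3), its margin is at least $\big(\beta-L\sqrt{(\log N)/\psi}\big)/\sqrt N$, which suffices when $\psi\ge C\log N$. ∎

## D Analysis of the Invariant Estimators

### D.1 Proof of Proposition 3

Here $O(\cdot)$ hides factors depending only on $(a,b,\boldsymbol\theta,\pi_1,\delta)$. Each part of $S_e$ has at least $N_e/3$ points. After division by $\sqrt\psi$, the six vectors $\mu_c,\mu_s,\bar z_e',\bar z_e''$ are therefore combinations, with $O(1)$ coefficients, of $\mu_c/r_c$, $\mu_s/r_s$ and four independent $\mathcal N(0,I/d)$ vectors.

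As in Lemma 1, their Gram matrix is within $O(d^{-1/2})$ of its mean with probability at least $1-\delta$. In particular,
$$\langle\bar z_e',\bar z_1''-\bar z_2''\rangle/\psi=b\Delta\theta_e+O(d^{-1/2}).$$
For large $d$, the linear system in step 2 thus has a unique solution $v=p+O(d^{-1/2})$. It follows that
$$\frac{\langle\tilde w,\mu_c\rangle}\psi=a+O(d^{-1/2}),\qquad\frac{\langle\tilde w,\mu_s\rangle}\psi=O(d^{-1/2}),\qquad\frac{\|\tilde w\|^2}\psi\le a+3\nu+O(d^{-1/2}).$$
For large $C$, the robust error is at most $Q\big(a\sqrt\psi/(2\sqrt{a+3\nu})\big)<\epsilon$. ∎

### D.2 Proof of Proposition 4

**(a)** Since $K\succeq(1+a)\mathbf 1\mathbf 1^\top$ and $\nu\ge1$,
$$\mathbf 1^\top K^{-1}\mathbf 1\le\frac1{1+a}\le\frac\nu{a+\nu}.$$
By (4), $u(w)^\top K^{-1}u(w)\le L\psi$. Cauchy–Schwarz gives $\lambda_c^\top u(w)\le L\sqrt\nu R$. Proposition 1 then gives $\langle w,\mu_c\rangle\le L\sqrt\nu(R+1)$.

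**(b)** Let $c_0=p_1c_1+p_2c_2$. Then
$$\|c_0\|^2=a+\nu,\qquad\langle c_0,c_e\rangle=(Kp)_e=a+p_e/\pi_e,\qquad\langle c_0,h_s^\parallel\rangle=\langle c_0,h_s\rangle=0.$$
Since $h_s^\parallel\ne0$, the vectors $c_0,h_s^\parallel$ form an orthogonal basis of $E$. By construction, $w^\circ\perp Wh_s^\parallel$. Expanding $c_e$ in this basis gives
$$u(w^\circ)=\frac{\omega\sqrt\psi}{\sqrt{a+\nu}}\,Kp,\qquad\omega:=\frac{\langle w^\circ,Wc_0\rangle}{\|c_0\|}=\min_{t\in\mathbb R}\frac{\|W(c_0-th_s^\parallel)\|}{\|c_0\|}.\tag{10}$$
By Lemma 1, $\omega\ge s_{\min}(W)\ge\max\{1/L,\,1-L/\sqrt d\}$.

From (10), $\lambda_c^\top u(w^\circ)=\omega R$ and $\lambda_s^\top u(w^\circ)=0$. Proposition 1 now proves (b), because $\rho_c$ and $\rho_s$ are bounded independently of $r_c,r_s,d$.

**(c)** If $\theta_2\le0$, then $p\ge0$. Put $k=\min_ep_e/\pi_e$. Then $0\le k\le\sum_e\pi_e(p_e/\pi_e)=1\le\nu$, so $0\le\gamma^\star\le1$. Using $\sqrt{1+a/\nu}\le1+a/(2\nu)$,
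$$\frac{a+k}{\sqrt{a+\nu}}-\frac k{\sqrt\nu}=\frac{a+k-k\sqrt{1+a/\nu}}{\sqrt{a+\nu}}\ge\frac a{2\sqrt{a+\nu}}.$$
Together with (1) and (10), this gives
$$\min_eu_e(w^\circ)\ge\omega\big(\gamma^\star\sqrt d+R/2\big)\ge\gamma^\star\sqrt d-L+\frac R{2L}.$$
Applying (3) proves (c). ∎

## E Proof of Theorem 1

Suppose $\gamma>\gamma^\star$. Choose $b$ small enough for Propositions 2 and 5, and set $a=b^2$. Let $C$ be the largest of the constants in Propositions 2, 3 and 5. This gives claims 1–3.

Suppose $\gamma\le\gamma^\star$. Then $\gamma^\star\ge0$, so $\theta_2\le0$. Assume that some rule has robust error at most $\epsilon_0$ with probability at least $1/2$. Since $\delta<1/2$, this event meets the event of Proposition 4(a). The deterministic quantity $R$ therefore satisfies $R\ge Q^{-1}(\epsilon_0)/C_0-1$. Choose $\epsilon_0$ so small that this forces $R/C_0-C_0>Q^{-1}(\epsilon)>0$. Parts (b) and (c) of Proposition 4 give claim 4 with the rule $w^\circ$. ∎

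## F Proofs for the Proportional Limit

In this appendix and the next, "whp" means with probability tending to one.

### F.1 Reduction to a distance problem

The map $\tau\mapsto v=\mathbb E(G+\tau)_+=\mathbb E\max\{G,\tau\}$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, with derivative $1-Q(\tau)$. Differentiating the definition of $\phi$ gives
$$\phi'(v)=2(\tau-v),\qquad\phi''(v)=\frac{2Q(\tau)}{1-Q(\tau)}>0.$$
Also $\phi(v)\to1$ as $v\to0$. So $\phi$ and $F$ are continuous and convex, and $\mathcal U$ is compact and convex.

Let the columns of $Y\in\mathbb R^{N\times(N-2)}$ be an orthonormal basis of the vectors that sum to zero within each environment. Then $H=Y^\top Z$ is standard Gaussian and independent of $(\bar z_1,\bar z_2)$, and
$$\langle w,z_i\rangle=u_{e(i)}(w)+(YHw)_i.$$
For $v\in[0,\infty)^2$, define
$$\mathcal C_v=\{\xi\in\mathbb R^{N-2}:(Y\xi)_i\ge-v_{e(i)}\text{ for all }i\}.$$
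This set is compact, convex and increasing in $v$. We have
$$Zw\ge\kappa\mathbf 1\iff u(w)\ge\kappa\mathbf 1\ \text{ and }\ Hw\in\mathcal C_{u(w)-\kappa\mathbf 1}.\tag{11}$$

Choose an orthonormal basis of $\mathbb R^d$, as a function of the two means, that begins with the columns of $[\bar z_1\ \bar z_2]\Gamma^{-1/2}$. In this basis write $w=(q,t)\in\mathbb R^2\times\mathbb R^{d-2}$ and $H=[H_1\ H_2]$. The matrix $H$ is still standard Gaussian, and $u(w)=\Gamma^{1/2}q$. By (4), $\Gamma^{1/2}\to T:=(\psi K)^{1/2}$ in probability. Note that $(Tq)^\top K^{-1}Tq=\psi\|q\|^2$.

**Lemma 4.** *Fix $\|q\|\le1$ and $v\in(0,\infty)^2$. Put $\rho=\sqrt{1-\|q\|^2}$ and*
$$\Lambda=\Big(\sum_e\pi_e\phi(v_e)\Big)^{1/2}-\rho\sqrt\psi.$$

- *(i) If $\Lambda>0$, then whp $\mathrm{dist}(H_1q+H_2t,\mathcal C_v)\ge\Lambda\sqrt N/2$ for all $t$ with $\|t\|=\rho$.*
- *(ii) If $\Lambda<0$, then whp $H_1q+H_2t\in\mathcal C_v$ for some $t$ with $\|t\|\le\rho$.*

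*Proof.* We first show that a standard Gaussian vector $\xi\in\mathbb R^{N-2}$ satisfies
$$\mathrm{dist}^2(\xi,\mathcal C_v)/N\to\sum_e\pi_e\phi(v_e)\quad\text{in probability}.\tag{12}$$
Write $\xi=Y^\top\tilde g$ with $\tilde g$ standard Gaussian in $\mathbb R^N$. Environment $e$ contributes $N_e$ times the least empirical variance of $(m_i-\tilde g_i)_{e(i)=e}$, over $m\ge0$ with mean $v_e$.

The mean of $m-\tilde g$ is fixed on this simplex, so the minimizer is the Euclidean projection onto it. That projection is $m_i=(\tilde g_i+\hat\tau_e)_+$, with $\hat\tau_e$ chosen to match the mean. By the law of large numbers and monotonicity, $\hat\tau_e$ converges to the solution $\tau_e$ of $\mathbb E(G+\tau_e)_+=v_e$. Since $m_i-\tilde g_i=\max\{\hat\tau_e,-\tilde g_i\}$ is 1-Lipschitz in $\hat\tau_e$, its empirical variance tends to $\phi(v_e)$. This proves (12).

We now use the Gaussian min–max theorem [14]. Let $\mathcal T,\mathcal L$ be compact sets, let $f$ be continuous, and let $H_2,g,g'$ have independent standard Gaussian entries. Define
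$$X=\min_{t\in\mathcal T}\max_{\ell\in\mathcal L}\ \ell^\top H_2t+f(t,\ell),\qquad X'=\min_{t\in\mathcal T}\max_{\ell\in\mathcal L}\ \|t\|\langle g,\ell\rangle+\|\ell\|\langle g',t\rangle+f(t,\ell).$$
The theorem states that $\mathbb P(X<c)\le2\mathbb P(X'\le c)$ for all $c$. If both sets are convex and $f$ is convex–concave, then also $\mathbb P(X>c)\le2\mathbb P(X'\ge c)$.

Apply it conditionally on $H_1$, with $\mathcal L$ the unit ball and
$$f(t,\ell)=\ell^\top H_1q-\max_{\xi'\in\mathcal C_v}\ell^\top\xi'.$$
Then $X=\min_{t\in\mathcal T}\mathrm{dist}(H_1q+H_2t,\mathcal C_v)$. The vector $\xi=\rho g+H_1q$ is standard Gaussian, so by (12),
$$J:=\mathrm{dist}(\xi,\mathcal C_v)-\rho\|g'\|\quad\text{satisfies}\quad J/\sqrt N\to\Lambda\ \text{ in probability}.$$

For (i), let $\mathcal T$ be the sphere of radius $\rho$. Since $\|\ell\|\langle g',t\rangle\ge-\rho\|g'\|$, we have $X'\ge J$, and the first inequality applies.

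For (ii), let $\mathcal T$ be the ball of radius $\rho$. Choosing $t=-\rho g'/\|g'\|$ gives $X'\le\max_{\|\ell\|\le1}\|\ell\|J=J_+$. Letting $c\downarrow0$ in the second inequality gives $\mathbb P(X>0)\le2\mathbb P(J>0)\to0$. ∎

### F.2 Proof of Theorem 2

**Part 1.** Call a unit vector $w$ *feasible* if $Zw\ge\kappa\mathbf 1$. Fix $\eta>0$ and let
$$\mathcal B=\{q:\|q\|\le1,\ \mathrm{dist}(Tq,\mathcal U)\ge\eta\},$$
which is the whole disk if $\mathcal U$ is empty. We claim that each $q_0\in\mathcal B$ has a deterministic neighborhood that whp contains the first block $q$ of no feasible vector.

If some entry of $Tq_0$ is below $\kappa$, this follows from (11) and $\Gamma^{1/2}\to T$.

Otherwise $F(Tq_0)>\psi$. By continuity, there is $v>Tq_0-\kappa\mathbf 1$ such that the pair $(q_0,v)$ has $\Lambda>0$. By (11), whp every feasible $w=(q,t)$ with $q$ near $q_0$ has $Hw\in\mathcal C_v$. Such a $w$ lies within distance
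$$\|q-q_0\|+\Big|\sqrt{1-\|q\|^2}-\sqrt{1-\|q_0\|^2}\Big|$$
of a unit vector of the form $(q_0,t_0)$. Also $\|H\|\le(2+\sqrt\psi)\sqrt N$ whp. For a small enough neighborhood, the existence of such a $w$ contradicts Lemma 4(i). This proves the claim.

Finitely many of these neighborhoods cover $\mathcal B$. If $\mathcal U$ is empty, there is whp no feasible vector. Otherwise, whp every feasible vector has $\mathrm{dist}(u(w),\mathcal U)\le2\eta$. The error terms in Proposition 1 tend to zero for each fixed $\delta$, and $\eta$ is arbitrary. Part 1 follows.

**Part 2.** The rule solves
$$\text{maximize }\ \lambda_c^\top u(w)-|\lambda_s^\top u(w)|\quad\text{subject to}\quad\|w\|\le1,\quad Zw\ge(\kappa+1/N)\mathbf 1.\tag{13}$$
Since $F$ is convex and continuous and $\min F<\psi$, the points with $u>\kappa\mathbf 1$ and $F(u)<\psi$ are dense in $\mathcal U$. Fix such a point with objective at least $V-\eta$, and put $q=T^{-1}u$. Then $\|q\|<1$. By continuity, there is $v$ with $0<v<u-\kappa\mathbf 1$ and $\Lambda<0$.

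Lemma 4(ii) whp gives $w=(q,t)$ with $\|w\|\le1$ and $Hw\in\mathcal C_v$. It satisfies $u(w)\to u$ and
$$\min_i\langle w,z_i\rangle\ge\min_e(u_e-v_e)-o(1)>\kappa+1/N.$$
So whp (13) is feasible and has value at least $V-2\eta$.

It remains to turn a solution into a unit vector. If $\psi>1$, add a suitable vector from $\ker Z$, which changes neither $Zw$ nor $u(w)$. Otherwise $V>0$, and we divide by the norm, which whp does not decrease the margins or the objective. Proposition 1 bounds the robust error by $Q(V)+o(1)$ in probability, and Part 1 gives the matching lower bound. ∎

### F.3 Proof of Corollary 1

For $\kappa=0$ we have $F(0)=1<\psi$. So both parts of Theorem 2 apply, and $\mathcal U$ contains every sufficiently small $u\ge0$. The objective equals $\min_{|\theta|\le1}(\lambda_c+\theta\lambda_s)^\top u$ and is positively homogeneous. Hence $V\ge0$. By the minimax theorem on the simplex, $V=0$ if and only if $\lambda_c+\theta\lambda_s\le0$ for some $\theta\in[-1,1]$.

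Cramer's rule gives
$$\det(K)\,(\lambda_c+\theta\lambda_s)=\begin{pmatrix}(a+\theta b\theta_1)/\pi_2+ab\Delta(\theta-\theta_2)\\(a+\theta b\theta_2)/\pi_1+ab\Delta(\theta_1-\theta)\end{pmatrix}.$$
Suppose both entries are nonpositive. If $\theta\ge0$, the first entry forces $\theta<\theta_2$, and then the second is positive. So $\theta<0$. The second entry is affine in $\theta$ and positive at $0$, so it is nonpositive at $\theta=-1$. This says
$$\theta_2\ge a/b+\pi_1a\Delta(1+\theta_1),$$
which is (2).

Conversely, (2) makes the second entry nonpositive at $\theta=-1$. It also implies $b\theta_1>a$, so the first entry is negative there. ∎

## G Quadratic Classifiers Escape the Barrier

**Proposition 6.** *Work in the proportional limit and fix $\kappa\ge0$. Let $w$ be the normalization of $p_1\bar z_1+p_2\bar z_2$, and define*
$$f(x)=\langle w,x\rangle+x^\top Mx,\qquad M=\frac1{d^2}\sum_iy_i\beta_iz_iz_i^\top,\qquad\beta_i=\kappa+1-\langle w,z_i\rangle.$$
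*Whp, for every $i$, $\mathrm{sign}f=y_i$ on the ball of radius $\kappa$ around $x_i$. Moreover, in probability, $\sup_{\|x\|\le2\sqrt d}\|\nabla f(x)-w\|\to0$ and the robust error of $\mathrm{sign}f$ tends to $Q(R)$.*

*Proof.* Let $\tilde O$ hide powers of $\log N$. Gaussian and chi-square tail bounds give, whp,
$$\max_i|\beta_i|=\tilde O(1),\qquad\max_{i,j}\big|\langle z_i,z_j\rangle-d\,\mathbb 1_{i=j}\big|=\tilde O(\sqrt N),\qquad\|Z\|=O(\sqrt N).$$
Thus $\|M\|\le d^{-2}\|Z\|^2\max_i|\beta_i|=\tilde O(1/N)$, which proves the gradient claim.

The labels are independent uniform signs, independent of $Z$ and hence of the $\beta_i$. Hoeffding's inequality and a union bound give, whp and for all $j$,
$$\mathrm{tr}\,M=\tilde O(N^{-1/2}),\qquad y_jx_j^\top Mx_j=\beta_j\frac{\|z_j\|^4}{d^2}+\tilde O(N^{-1/2})=\beta_j+o(1).$$
So $y_jf(x_j)=\kappa+1+o(1)$. Since $f$ is $(1+o(1))$-Lipschitz on the ball of radius $2\sqrt d$, the claim about its sign follows.

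Finally, consider a test point $x\sim\mathcal N(\mu,I)$ with $\mu=\pm(\mu_c+\theta\mu_s)$. The quadratic term $x^\top Mx$ has mean $\mathrm{tr}\,M+\mu^\top M\mu$ and variance $2\|M\|_F^2+4\|M\mu\|^2$. Both tend to zero uniformly in $\theta$, because $\|M\|_F^2\le N\|M\|^2$. The linear term $\langle w,x\rangle$ is Gaussian with variance one. Hence $f(x)$ and $\langle w,x\rangle$ differ in sign with probability $o(1)$, uniformly in $\theta$. The robust error of $w$ tends to $Q(R)$, so that of $\mathrm{sign}f$ does too. ∎
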